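# Distributional Control under the Cramér Metric at the Sample Cost of Expected-Value Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical theory of distributional reinforcement learning is sharp for a fixed policy. Return distributions are modelled, however, in order to choose among policies, and objectives other than the mean generally require history-dependent policies. We determine the sample complexity of this control problem, up to logarithmic factors, for a discounted process with $S$ states, $A$ actions, effective horizon $H$ and a generative model. From $\widetilde O(SAH^2/\varepsilon^2)$ transitions we learn the set of all attainable return distributions to Cramér accuracy $\varepsilon$. Any member of the learned set can then be realised by a policy, at an additional cost only logarithmic in $S$ and $A$. Consequently every Cramér-Lipschitz objective, concave or not, can be optimised at this rate. The rate is $SAH^3/\varepsilon^2$ for Wasserstein-Lipschitz objectives, as for the mean, and $SAH^3/(\tau\varepsilon^2)$ for static conditional value-at-risk at level $\tau$. The bounds hold over the whole range of accuracies and are matched by lower bounds. The main tool is a monotone Bellman iteration that shares each sample among all times, accumulated rewards and utilities. Its error is controlled by a multiscale entropy of the sequence of iterates.

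## 1 Introduction

Distributional reinforcement learning describes a policy by the law of its return (Bellemare et al., 2017). For a fixed policy, the distributional Bellman operator contracts the Cramér metric (Rowland et al., 2018). Wang, Deng, Lyu, Redmond and Li (2026) study the linear action of this operator on differences of cumulative distribution functions (CDFs). They set control aside, and name the effect of model error on learned policies as a question that such a theory should eventually answer.

For evaluation, the effect of sampling error is understood: one return distribution costs essentially no more samples than its mean (Rowland et al., 2024; Peng et al., 2024). For control, the corresponding question has remained open. A learner may wish to maximise a risk measure, to match a prescribed distribution, or to see which distributions are attainable before choosing an objective.

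The difficulty comes from the loss of the Markov property. A good policy must remember the time and the reward collected so far. Each unknown transition law is therefore used in many situations, and sampling error can be exploited in all of them. A nonlinear objective also depends on the whole set of attainable laws, so accuracy for a single value function is not enough.

This leads to our question: *does choosing a policy by its return distribution require more data than choosing it by its mean?*

We show that it does not. We first construct one data set that supports near-optimal planning for an entire class of utilities. Convex duality then turns this into a description of the attainable laws. With $H=(1-\gamma)^{-1}$, the contributions are as follows.

- We learn all attainable return laws, and optimise any 1-Lipschitz functional of the return law, from $\widetilde O(SAH^2/\varepsilon^2)$ samples in the Cramér metric and $\widetilde O(SAH^3/\varepsilon^2)$ samples in the Wasserstein metric (Theorem 8). Rewards may be random and unknown. No density, mixing or action-gap assumption is made, and there is no burn-in term.
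- We optimise static conditional value-at-risk from $\widetilde O(SAH^3/(\tau\varepsilon^2))$ samples (Theorem 9).
- We prove that these rates for policy optimisation are optimal up to logarithms, even for adaptive sampling and history-dependent policies (Theorem 10).

Section 2 fixes the setting and Section 3 outlines the method. Section 4 develops the Bellman iteration, and Section 5 derives the results on return distributions. Sections 6–8 contain related work, discussion and conclusions. The longer proofs are in the appendices.

## 2 Preliminaries and Statistical Background

### 2.1 Returns, Policies and the Generative Model

Consider finite sets $\mathcal S$ and $\mathcal A$ of sizes $S$ and $A$, and a discount factor $\gamma\in(0,1)$. Each pair $(s,a)$ has an unknown joint law for the reward $r\in[0,1]$ and the next state $s'$. A *generative model* returns an independent sample $(r,s')$ from any requested pair.

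Policies may depend on the history and on internal randomness, so a finite mixture of policies is a policy. The return is $G=\sum_{t\ge0}\gamma^tr_t\in[0,H]$. We write $\mathcal Z^\pi(s)$ for its law under $\pi$ from $s$, and call
$$\mathcal K(s)=\{\mathcal Z^\pi(s):\pi\text{ a policy}\}$$
the *attainable set*.

Throughout, $C$ and $c_0$ denote positive universal constants whose values may change. The notation $\widetilde O$ hides powers of logarithms of the problem parameters, including the inverse failure probability. It also hides dependence on the exponent $p$ below.

### 2.2 Metrics and Objectives on Return Distributions

For laws on $[0,H]$ and $1\le p<\infty$, let
$$d_p(\nu,\nu')=\|F_\nu-F_{\nu'}\|_{L^p(\mathbb R)}.$$
Then $d_2$ is the Cramér metric and $d_1$ is the 1-Wasserstein metric. An *objective* is a real functional $\mathcal J$ on laws on $[0,H]$ that is 1-Lipschitz for $d_p$. After scaling, examples include Lipschitz expected utilities, spectral risk measures with bounded spectrum, Lipschitz probability distortions, and the negative distance to a target law.

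For $\tau\in(0,1]$, the conditional value-at-risk is
$$\mathrm{CVaR}_\tau(\nu)=\int_0^H\Bigl(1-\frac{F_\nu(y)}\tau\Bigr)_+dy=\max_b\Bigl\{b-\frac1\tau\mathbb E_{G\sim\nu}(b-G)_+\Bigr\}.\tag{1}$$
The maximum is attained at the lower $\tau$-quantile (Rockafellar and Uryasev, 2002). The case $\tau=1$ is the mean.

### 2.3 A Finite-Memory Representation of the Return

We use the classical augmentation by accumulated reward (Bäuerle and Ott, 2011). Given a resolution $\rho\in(0,H]$, put $T=\lceil H\log(2H/\rho)\rceil$. Let $\mathcal C$ be the set of multiples of $\rho/(2T)$ in $[0,H]$. Start from $c=0$ at time $0$, and let $c_{t+1}$ be the largest point of $\mathcal C$ not exceeding $c_t+\gamma^tr_t$.

**Lemma 1 (Rounding).** *Under every policy, $c_T\le G\le c_T+\rho$. The laws of $c_T$ and $G$ are within $\rho^{1/p}$ in $d_p$.*

*Proof.* Rounding loses at most $\rho/2$ in total, and the discarded tail is at most $\gamma^TH\le\rho/2$. Hence $d_p^p\le d_1\le\rho$. ∎

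Let $\mathcal X$ consist of the triples $x=(t,s,c)$ with $0\le t\le T$. Those with $t=T$ are *terminal*. For nonterminal $x$, write $Pf(x,a)$ for the mean of $f$ at the next augmented state. One sample from $(s,a)$ gives a sample of the next augmented state for every $t$ and $c$.

A *utility* is a function $u:\mathcal C\to[0,1]$, regarded also as a function on terminal states. Put $V_u^\pi(x)=\mathbb E_x^\pi u(c_T)$ and $V_u^*=\sup_\pi V_u^\pi$. By backward induction, one deterministic Markov policy on $\mathcal X$ attains $V_u^*$ everywhere.

### 2.4 Limitations of the Standard Arguments

An empirical model cannot be accurate for all policies at our sample size. Suppose one state leads uniformly to about $S$ successors, each offering a choice between rewards $0$ and $1$. A policy that takes the reward exactly at the sampled successors is badly misjudged until that one state has been sampled order $S$ times.

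For the mean, this problem is avoided by making a state absorbing and taking a union bound over its scalar value (Agarwal et al., 2020). Here that value is a whole function of $(t,c)$. Using fresh samples at each time step would cost an extra factor $T$. A union bound over a single net of utilities would cost a further power of $1/\varepsilon$.

## 3 Methodological Framework

The analysis has three stages.

1. *Monotone iteration with shared samples.* We construct increasing lower bounds $V^1\le V^2\le\cdots$ on the optimal value. Each is split into increments of dyadic ages. An increment completed $k$ rounds ago is independent of the last $k$ rounds of samples, which are used to estimate it. A convex function of the sequence of iterates controls the resulting errors.

2. *Uniformity over utilities.* We approximate a utility at successively finer scales and run one phase of the iteration per scale. Fine scales need larger union bounds, but they contribute smaller increments.

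3. *Passage to distributions.* Optimal expected utilities form the support function of the attainable set. They therefore determine that set, and a multiplicative-weights procedure realises its members.

## 4 Bellman Iteration with Shared Samples

### 4.1 Lower Estimates of Nonnegative Means

Take $R$ groups of $k$ independent copies of a bounded variable $Y\ge0$. Divide each group sum by $k+1$, and let $\mathsf m$ be the $\lceil R/26\rceil$-th smallest result. We call $\mathsf m$ *accurate* if
$$0\le\mathbb EY-\mathsf m\le8\sqrt{\operatorname{Var}(Y)/k}+\mathbb EY/k.\tag{2}$$

**Lemma 2 (Lower estimate).** *The estimate $\mathsf m$ is accurate with probability at least $1-2e^{-c_0R}$.*

*Proof.* We may assume $\mathbb EY>0$. Feige (2006) proved that a sum of independent nonnegative variables, each of mean at most $1$, is below its mean plus $1$ with probability at least $1/13$. Applied to $Y/\mathbb EY$, this shows that each normalised group sum is at most $\mathbb EY$ with probability at least $1/13$.

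By Chebyshev's inequality, each is below $\frac k{k+1}(\mathbb EY-8\sqrt{\operatorname{Var}(Y)/k})$ with probability at most $1/64$. Since $1/64<1/26<1/13$, Hoeffding's inequality for the two counts proves the claim. ∎

The last term of (2) involves the mean of $Y$ and not its range. This allows it to be summed over the increments of a monotone sequence.

### 4.2 A Multiscale Entropy of Monotone Sequences

Let $n\ge2$ be a power of two, $\mathcal L=\{1,2,4,\dots,n\}$ and $\ell=|\mathcal L|$. For $D>0$, let $\mathcal V_D$ be the convex set of sequences $v^0\le\dots\le v^n$ with $v^n-v^0\le D$. Extend them by $v^j=v^0$ for $j<0$. For $1\le b\le n$ and $k\in\mathcal L$, define
$$\Delta_{b,k}=v^b-v^{b-k},\qquad Y_{b,k}=\Delta_{b,k}+\frac Dn,\qquad \Phi(v)=\frac1n\sum_{b=1}^n\sum_{k\in\mathcal L}Y_{b,k}\log\frac{Y_{b,k}}D.$$

**Lemma 3 (Variance–entropy inequality).** *The function $\Phi$ is convex on $\mathcal V_D$, satisfies $|\Phi|\le2\ell D$, and obeys*
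$$|\Phi(v)-\Phi(\tilde v)|\le2\ell^2\Bigl(|v^0-\tilde v^0|+\frac1n\sum_{i=1}^n|v^i-\tilde v^i|\Bigr).\tag{3}$$
*If $v$ is a bounded random element of $\mathcal V_D$ and $\Gamma=\mathbb E\Phi(v)-\Phi(\mathbb Ev)$, then for every $k\in\mathcal L$,*
$$\Bigl(\sum_{b=1}^n\sqrt{\operatorname{Var}(\Delta_{b,k})/k}\Bigr)^2\le340\,\ell Dn\,\Gamma.\tag{4}$$

*Proof sketch.* Entropy controls moderate fluctuations of an increment directly. An unusually large increment is instead charged to the longer windows in which it remains unusually large. Appendix A.1 gives the full argument. ∎

### 4.3 One Phase of the Iteration

A *certificate* for $u$ is a function $V$ on $\mathcal X$ together with a deterministic Markov policy $\pi$, such that $V=u$ at terminal states and $V(x)\le PV(x,\pi(x))$ elsewhere. Backward induction gives $V\le V_u^\pi$.

A phase has parameters $n,R$ and receives:

- utilities $u^-\le u^+$ and a certificate $(V^-,\pi^-)$ for $u^-$;
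- an *anchor* $W^-\le V^-$, equal to $u^-$ at terminal states;
- a function $B\le PW^-$.

Set $V^j=W^-$ for $j\le0$. In round $i=1,\dots,n$, draw $R$ new samples from each pair $(s,a)$. For each $k\in\mathcal L$ with $k<i$, let $\mathsf m_{i,k}(x,a)$ be the lower estimate of
$$P(V^{i-k}-V^{i-2k})(x,a)$$
whose $j$-th group consists of the $j$-th samples of rounds $i-k+1,\dots,i$. Put $V^i=u^+$ at terminal states, and elsewhere put
$$Q^i=B+\sum_{k\in\mathcal L,\ k<i}\mathsf m_{i,k},\qquad V^i(x)=\max\Bigl\{V^-(x),\,V^{i-1}(x),\,\max_aQ^i(x,a)\Bigr\}.\tag{5}$$
The policy starts as $\pi^-$. It switches at $x$ to a maximising action whenever the third term in (5) strictly exceeds the other two. The outputs are $V^+=V^n$, the final policy $\pi^+$, and the anchor $W^+=\frac1n\sum_{i=1}^nV^i$.

The function $V^{i-k}-V^{i-2k}$ is nonnegative and is determined before round $i-k+1$. Thus Lemma 2 applies conditionally to every estimate. Independence between different estimates is never needed.

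To state the error bounds, put $v(x)=(V^0(x),\dots,V^n(x))$ and
$$e=\frac1n\sum_{i=1}^n(PV^i-Q^i),\qquad \omega=\frac1n\sum_{i=1}^n|V^i-PV^i|.$$
Fix any comparison policy and starting state $x$. Let $\mathbb E$ denote expectation along its trajectory in the true process, with the data held fixed. Write $\Sigma f=\mathbb E\sum_{t<T}f(X_t,A_t)$, where the sum begins at the time coordinate of $x$.

**Proposition 4 (Error of one phase).** *Suppose all estimates in the phase are accurate. Then $(V^+,\pi^+)$ is a certificate for $u^+$, $e\ge0$, and*
$$W^+(x)\ge\mathbb Eu^+-\Sigma e,\tag{6}$$
$$\Sigma|W^+-PW^+|\le\Sigma\omega\le W^+(x)-\mathbb Eu^++2\Sigma e.\tag{7}$$
*If $V^+-W^-\le D$ everywhere, then $\Gamma=P\Phi(v)-\Phi(Pv)$ satisfies*
$$\Sigma e\le\Sigma(PW^--B)+150\sqrt{\frac{\ell^3TD\,\Sigma\Gamma}n}+\frac{2\ell TD}n,\tag{8}$$
$$\Sigma\Gamma\le\mathbb E\Phi(v(X_T))-\Phi(v(x))+2\ell^2\bigl(\Sigma\omega+\Sigma|W^--PW^-|\bigr).\tag{9}$$

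*Proof sketch.* Inequality (4) bounds the average estimation error by $\Gamma$. Along a trajectory, $\Gamma$ telescopes up to a drift controlled by (3). See Appendix A.2. ∎

Together, (7)–(9) bound the error in terms of itself. Solving this bound shows that $\widetilde O(T)$ rounds reduce the error by a constant factor.

### 4.4 Planning for All Utilities from One Data Set

**Theorem 5 (Uniform planning).** *Let $\mathcal G$ be a finite set of utilities, let $\theta,\delta\in(0,1)$, and put $\Lambda=\log\bigl(2|\mathcal X|A|\mathcal G|/(\theta\delta)\bigr)$. From at most*
$$CT\Lambda^7/\theta^2$$
*samples per pair $(s,a)$, one can construct a function $\widehat V_u$ and a policy $\pi_u$ for every $u\in\operatorname{conv}\mathcal G$. With probability at least $1-\delta$, simultaneously for all such $u$ and on all of $\mathcal X$,*
$$V_u^*-\theta\le\widehat V_u\le V_u^{\pi_u}.\tag{10}$$

*Proof sketch.* At scale $2^{-h}$, the utilities have metric entropy $\widetilde O(4^h)$, while the change of anchor has total variance $O(4^{-h})$. Each scale therefore has the same sample cost. See Appendix A.3. ∎

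For a finite family, a single long phase gives a variance-sensitive bound.

**Proposition 6 (Variance-sensitive planning).** *Let $\mathcal G$ be a finite set of utilities with values in $[1/2,1]$, and let $n\ge2$ be a power of two. From $Cn\log(2|\mathcal X|A|\mathcal G|n/\delta)$ samples per pair, one obtains, with probability at least $1-\delta$, certificates $(\widehat V_u,\pi_u)$ for all $u\in\mathcal G$ such that*
$$V_u^*(x)-\widehat V_u(x)\le C\sqrt{\frac{\ell^3T\operatorname{Var}_x^{\pi^*}(u(c_T))}n}+\frac{C\ell^5T}n.$$
*This holds for every $x$ and every policy $\pi^*$ that is optimal for $u$ from $x$.*

The proof is in Appendix A.4.

## 5 Learning and Realising Return Distributions

### 5.1 From Utilities to Attainable Laws

Let $\mathcal G$ consist of the indicators $\mathbf 1\{c\le y\}$, $y\in\mathcal C$, and their complements. Write $\nu u=\int u\,d\nu$. For laws on $\mathcal C$,
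$$\|\nu-\nu'\|_{\mathcal G}=\max_{g\in\mathcal G}(\nu g-\nu'g)$$
is the Kolmogorov distance. Let $\mathcal M(s)$ be the set of laws of $c_T$ attainable from $x_s=(0,s,0)$. Our estimate is the compact convex set
$$\widehat{\mathcal K}(s)=\bigl\{\text{laws }\nu\text{ on }\mathcal C:\ \nu u\le\widehat V_u(x_s)+\theta\ \text{ for all }u\in\operatorname{conv}\mathcal G\bigr\}.$$

**Proposition 7 (Recovery and realisation).** *Suppose (10) holds. Then $\mathcal M(s)\subseteq\widehat{\mathcal K}(s)$, and every member of $\widehat{\mathcal K}(s)$ is within $\theta$ of $\mathcal M(s)$ in $\|\cdot\|_{\mathcal G}$.*

*Given $\nu\in\widehat{\mathcal K}(s)$, a further $CT\theta^{-2}\log(2|\mathcal G|/\delta)$ samples in total yield a policy whose law of $c_T$ is within $2\theta$ of $\nu$, with conditional probability at least $1-\delta$.*

*Proof sketch.* The first part is minimax duality. For the second, multiplicative weights select a sequence of utilities. Each selected policy is simulated once, and the output is their uniform mixture. See Appendix B.1. ∎

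### 5.2 The Sample Complexity of Distributional Control

**Theorem 8 (Distributional control).** *Let $1\le p<\infty$, $0<\varepsilon\le H^{1/p}$ and $\delta\in(0,1)$. From*
$$\widetilde O\bigl(H^{1+2/p}/\varepsilon^2\bigr)$$
*samples per state-action pair, one can construct sets $\widehat{\mathcal K}(s)$ for which the following hold with probability at least $1-\delta$.*

1. *For every $s$, the $d_p$-Hausdorff distance between $\widehat{\mathcal K}(s)$ and $\mathcal K(s)$ is at most $\varepsilon/2$.*
2. *Let $s$ and $\nu\in\widehat{\mathcal K}(s)$ be chosen, possibly after seeing the data. A further $\widetilde O(H^{1+2/p}/\varepsilon^2)$ samples in total yield, with conditional probability at least $1-\delta$, a policy $\widehat\pi$ with $d_p(\mathcal Z^{\widehat\pi}(s),\nu)\le3\varepsilon/4$.*
3. *If $\nu$ maximises an objective $\mathcal J$ over $\widehat{\mathcal K}(s)$, then any policy with the accuracy in part 2 satisfies*
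$$\mathcal J(\mathcal Z^{\widehat\pi}(s))\ge\sup_\pi\mathcal J(\mathcal Z^\pi(s))-\varepsilon.$$

*Proof.* Take $\theta=\varepsilon/(4H^{1/p})$ and $\rho=H\theta^p$. Then $T=\widetilde O(H)$ and $|\mathcal C|\le1+2T\theta^{-p}$. Theorem 5 and Proposition 7 give the stated sample counts.

By Lemma 1, replacing $G$ by $c_T$ moves a law by at most $\varepsilon/4$ in $d_p$. For laws on $\mathcal C$, we also have $d_p\le H^{1/p}\|\cdot\|_{\mathcal G}$. Parts 1 and 2 now follow from Proposition 7.

Every member of $\mathcal K(s)$ is within $\varepsilon/4$ of $\mathcal M(s)\subseteq\widehat{\mathcal K}(s)$. Thus the maximiser satisfies $\mathcal J(\nu)\ge\sup_{\mathcal K(s)}\mathcal J-\varepsilon/4$, and part 3 follows. ∎

Conditional value-at-risk is $\tau^{-1}$-Lipschitz for $d_1$, so Theorem 8 would give a factor $\tau^{-2}$. Proposition 6 gives the correct dependence.

**Theorem 9 (Static conditional value-at-risk).** *Let $\tau\in(0,1]$ and $0<\varepsilon\le H$. From $\widetilde O(H^3/(\tau\varepsilon^2))$ samples per pair, one obtains, with probability at least $1-\delta$, an $\varepsilon$-optimal policy for $\mathrm{CVaR}_\tau$ from each initial state.*

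The proof is in Appendix B.2.

### 5.3 Optimality of the Rates

**Theorem 10 (Lower bound).** *There is a universal $c_0>0$ with the following property. Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $\tau\in(0,1]$ and $0<\varepsilon\le c_0H$. For every algorithm making at most*
$$c_0\,SAH^3/(\tau\varepsilon^2)$$
*adaptive queries, there is a process on which its output is not $\varepsilon$-optimal for $\mathrm{CVaR}_\tau$ from a specified initial state, with probability at least $c_0$.*

*Consequently, for $\varepsilon\le c_0H^{1/p}$, optimising $d_p$-Lipschitz objectives requires $\Omega(SAH^{1+2/p}/\varepsilon^2)$ samples.*

*Proof sketch.* Each state hides one action with a slightly smaller probability of absorption. The second statement follows by taking $\tau=1$ and rescaling the mean. See Appendix B.3. ∎

## 6 Related Work

**Distributional policy evaluation.** Zhang et al. (2023) gave finite-sample bounds for estimating return distributions. Rowland et al. (2024) obtained the per-state rates $H^2/\varepsilon^2$ in Cramér distance and $H^3/\varepsilon^2$ in Wasserstein distance. Peng et al. (2024) and Kaya and Hashemi (2026) give sharp rates for temporal-difference methods. Theorem 8 shows that the same powers of $H$ and $\varepsilon$ suffice for the whole attainable set.

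**Expected-value control.** The rate $SAH^3/\varepsilon^2$ and the total-variance method go back to Azar et al. (2013), whose hard instances we adapt. Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020) successively extended the range of accuracies for policy learning. Monotone certificates and anchored variance reduction come from Sidford et al. (2018). Jin et al. (2024) estimate successive increments of truncated value iterates.

The closest precedent for our second stage is Y. Wang (2026). That work treats many known additive rewards by concentrating value increments along reward covers and applying a one-sided variance estimate. Our argument across scales has the same pattern, but it must also handle a transition law shared among all memory states.

**Risk-sensitive control.** Planning with accumulated reward is developed by Bäuerle and Ott (2011) and, for distributional objectives, by Pires et al. (2025). Chávez and Li (2026) study the sample complexity of static risk measures. Wang, Kallus and Sun (2023) prove episodic regret bounds for CVaR, with optimal dependence on $\tau$ under a continuity assumption. Mortensen and Talebi (2026) and Bahrami et al. (2026) study recursive risk criteria, which admit a Bellman equation on the original states.

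**Positioning of this paper.** Realising a target through a sequence of linear objectives is an established idea (Syed and Schapire, 2007; Miryoosefi et al., 2019), as is Maurey's covering argument (Pisier, 1981). The ingredients introduced here are iteration (5) and its analysis through Lemma 3. To our knowledge, no earlier result gives minimax rates for general Lipschitz distributional objectives, or for discounted static CVaR over the whole range of accuracies.

## 7 Discussion

### 7.1 The Obstruction and its Resolution

Reusing a sample makes the value function depend on the data used to evaluate it. Iteration (5) avoids this dependence by estimating each increment only from later samples. Recent increments then have few samples available, so their errors can be large in individual rounds. Monotonicity and Lemma 3 show that these errors are small after averaging over rounds and summing along a trajectory.

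### 7.2 Scope and Outlook

Section 4 uses only the finiteness of the memory and knowledge of its update rule. Proposition 7 additionally uses that $\mathcal G$ is closed under $g\mapsto1-g$. Both therefore apply to other finite-memory summaries of a trajectory. For rounded returns in $\mathbb R^d$ and orthant tests, the sample size is polynomial in $d$.

The results concern samples. We make no claim that an arbitrary objective can be maximised efficiently over $\widehat{\mathcal K}(s)$. The logarithmic factors have not been optimised, and we do not address online exploration or function approximation.

## 8 Conclusion

With a generative model, the data needed to optimise the mean return suffice, up to logarithms, to learn every attainable return distribution and to optimise any Wasserstein-Lipschitz functional of it. In the Cramér metric, the sample complexity of distributional control is $SA(1-\gamma)^{-2}\varepsilon^{-2}$ up to logarithmic factors.

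## Appendix A. Proof Details for Section 4

### A.1 Proof of Lemma 3

Each $Y_{b,k}$ is affine in $v$ and lies in $[D/n,2D]$. On this interval, $y\log(y/D)$ is convex, has absolute value at most $2D$, and is $\ell$-Lipschitz. Each $v^i$ with $i\ge1$ is an endpoint of at most $2\ell$ windows, and $v^0$ occurs in $\sum_{k\in\mathcal L}k\le2n$ windows. This proves the first assertions and (3).

Use a bar for expectations. Taylor's formula gives
$$\kappa_{b,k}:=Y_{b,k}\log\frac{Y_{b,k}}{\bar Y_{b,k}}-Y_{b,k}+\bar Y_{b,k}\ge\frac{(Y_{b,k}-\bar Y_{b,k})^2}{2\max(Y_{b,k},\bar Y_{b,k})}.\tag{11}$$
Moreover, $n\Gamma=\mathbb E\sum_{b,k}\kappa_{b,k}$. Define the deterministic weights
$$m_b=\frac{2D}{n+1-b}+\sum_{w\in\mathcal L}\frac{\bar v^{\min(b+w,n)}-\bar v^{b-2w}}w.$$
For fixed $w$, each one-step increment of $\bar v$ is counted for at most $3w$ values of $b$. Hence $\sum_bm_b\le5\ell D$. The definition also gives, for $w\in\mathcal L$ and $b'\le n$,
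$$\bar Y_{b',k'}\le wm_b\quad\text{whenever }(b'-k',b']\subseteq(b-2w,b+w].\tag{12}$$

Fix $k$. By Cauchy–Schwarz, the left side of (4) is at most
$$5\ell D\ \mathbb E\sum_bz_b,\qquad z_b=\frac{(Y_{b,k}-\bar Y_{b,k})^2}{km_b}.$$
It therefore suffices to prove that $\sum_bz_b\le68\sum_{b',k'}\kappa_{b',k'}$ for every realisation of $v$.

*Moderate increments.* Suppose $Y_{b,k}<2km_b$. By (12), $\bar Y_{b,k}\le km_b$, so (11) gives $z_b\le4\kappa_{b,k}$.

*Large increments.* Suppose $Y_{b,k}\ge2km_b$. Let $w\ge k$ be the largest power of two with $2wm_b\le Y_{b,k}$. Since $Y_{b,k}\le2D$, we have $w\le(n+1-b)/2$. Since $Y_{b,k}\ge4D/n$, we have $Y_{b,k}\le2\Delta_{b,k}$. Therefore
$$z_b\le\frac{Y_{b,k}^2}{km_b}\le\frac{4wY_{b,k}}k\le\frac{8w\Delta_{b,k}}k.$$
Charge $8\Delta_{b,k}/k$ to each of the $w$ windows $(b'-2w,b']$ with $b\le b'<b+w$. These windows occur in $\Phi$, because $b'\le n$ and $2w\le n$. Each contains $(b-k,b]$, and (12) gives
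$$\bar Y_{b',2w}\le wm_b\le\tfrac12Y_{b,k}\le\tfrac12Y_{b',2w}.$$
By (11), every charged window thus has $\kappa_{b',2w}\ge Y_{b',2w}/8$.

A one-step increment belongs to at most $k$ windows of length $k$. The total charge received by $(b'-2w,b']$ is therefore at most $8\Delta_{b',2w}\le64\kappa_{b',2w}$. Adding the two cases proves the claim. ∎

### A.2 Proof of Proposition 4

The increments estimated in round $i$ sum to $V^{i-1}-W^-$. Accuracy gives
$$Q^i\le PV^{i-1}\le PV^i,$$
so $e\ge0$. If the action at $x$ is switched in round $i$, the certificate inequality follows from this display. Otherwise the value at $x$ is its previous certified value, and its inequality persists because all values are nondecreasing. This proves the certificate property.

For any function $f$ on $\mathcal X$,
$$\Sigma(f-Pf)=f(x)-\mathbb Ef(X_T).\tag{13}$$
Since $V^i\ge Q^i$, we have $W^+-PW^+\ge-e$, which gives (6). The same inequality, with $PV^i\ge Q^i$, implies
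$$|V^i-PV^i|\le(V^i-PV^i)+2(PV^i-Q^i).$$
Averaging over $i$ and applying (13) proves (7).

Now fix a nonterminal state and an action, and apply Lemma 3 to $v(X')$, where $X'$ is the next state. By monotonicity,
$$\sum_iP(V^i-V^{i-1})\le D,\qquad\sum_bP\Delta_{b,k}\le kD.$$
Summing (2) over all rounds and using (4), we obtain
$$e-(PW^--B)\le\frac Dn+\frac1n\sum_{k\in\mathcal L}\sum_{b=1}^n\Bigl(8\sqrt{\frac{\operatorname{Var}\Delta_{b,k}}k}+\frac{P\Delta_{b,k}}k\Bigr)\le\frac{2\ell D}n+150\sqrt{\frac{\ell^3D\Gamma}n}.$$
Since $\Sigma\sqrt\Gamma\le\sqrt{T\,\Sigma\Gamma}$, this proves (8).

Finally, write $\Gamma=[P\Phi(v)-\Phi(v)]+[\Phi(v)-\Phi(Pv)]$. Apply (13) to the first bracket and (3) to the second. This proves (9). ∎

### A.3 Proof of Theorem 5

Put $K=\lceil\log_2(2/\theta)\rceil$ and $\theta_h=2^{-h}$.

*Approximating the utility.* Represent $u\in\operatorname{conv}\mathcal G$ as the mean of a random element of $\mathcal G$. By Hoeffding's inequality and a union bound over $\mathcal C$, some average $\tilde u_h$ of $\lceil2\cdot4^h\log(4|\mathcal C|)\rceil$ elements of $\mathcal G$ is uniformly within $\theta_h/2$ of $u$. Fix such choices independently of the data, and put
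$$u_0=0,\qquad u_h=\max(u_{h-1},\tilde u_h-\theta_h/2).$$
Then $u_h$ increases with $h$, and $0\le u-u_h\le\theta_h$. As $u$ varies, the tuple $(u_1,\dots,u_h)$ takes at most $\exp(C4^h\Lambda^2)$ values.

*The procedure.* Let $n$ be the least power of two, at least $2$, with $n\ge C_1\ell^5T$, where $C_1$ is a large universal constant. Then $n\le CT\Lambda^5$. With another large universal constant $C_2$, put
$$R_h=\lceil C_24^h\Lambda^2\rceil,\qquad q_h=(160K)^2\,4^{K-h}\,T.$$
Start from $V_0=W_0=B_0=0$ and any policy. For $h=1,\dots,K$, run a phase from $u_{h-1}$ to $u_h$ with parameters $n,R_h$, obtaining $V_h,\pi_h,W_h$. Then set $B_h=B_{h-1}+\mathsf m$, where $\mathsf m$ is the lower estimate of $P(W_h-W_{h-1})$ from $R_h$ fresh groups of size $q_h$. The outputs are $\widehat V_u=V_K$ and $\pi_u=\pi_K$.

All utilities use the same samples. Their number per pair is
$$\sum_{h=1}^KR_h(n+q_h)\le C\Lambda^24^K(n+K^3T)\le CT\Lambda^7/\theta^2.$$
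Stage $h$ depends on $u$ only through $(u_1,\dots,u_h)$. For each tuple it makes at most $|\mathcal X|A(n\ell+1)$ estimates. Each concerns a nonnegative function fixed before its samples are drawn, whether or not earlier estimates were accurate. By Lemma 2 and a union bound, all estimates are accurate with probability at least $1-\delta$.

We work on this event. Then $B_h\le PW_h$, every $(V_h,\pi_h)$ is a certificate for $u_h$, and $W_h\le V_h\le V_u^*$.

*The induction.* Fix $u$, and take as comparison policy one that is optimal for $u$ everywhere. Let $E_h$ be the maximum of $\Sigma e$ in phase $h$ over starting states, with $E_0=0$. Since $V_u^*(x)-\theta_h\le\mathbb Eu_h$, inequalities (6) and (7) give
$$V_u^*-W_h\le\theta_h+E_h,\qquad\Sigma|W_h-PW_h|\le\Sigma\omega_h\le\theta_h+2E_h.\tag{14}$$
These also hold for $h=0$, with $\omega_0=0$. We prove by induction that, from every starting state,
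$$E_h\le\theta_h,\qquad\Sigma(PW_h-B_h)\le\frac{h\theta_K}{2K}.\tag{15}$$

The case $h=0$ is immediate. Assume (15) at $h-1$. By (14), we may take $D=4\theta_h$ in phase $h$, and $\Sigma|W_{h-1}-PW_{h-1}|\le6\theta_h$. Hence (9) and $|\Phi|\le2\ell D$ give
$$\Sigma\Gamma\le16\ell\theta_h+2\ell^2(7\theta_h+2E_h)\le30\ell^2(\theta_h+E_h).$$
Substituting in (8), and taking $C_1$ large enough, yields
$$E_h\le\frac{\theta_K}2+C\sqrt{\frac{\ell^5T}n}\,(\theta_h+E_h)\le\frac{\theta_h}2+\frac{\theta_h+E_h}4.$$
Thus $E_h\le\theta_h$.

Next let $Z=W_h-W_{h-1}\in[0,4\theta_h]$. By (14), $\Sigma|Z-PZ|\le9\theta_h$. Applying (13) to $Z^2$ gives
$$\Sigma\bigl(PZ^2-(PZ)^2\bigr)\le16\theta_h^2+8\theta_h\,\Sigma|Z-PZ|\le88\theta_h^2.$$
By (2) and Cauchy–Schwarz, the new anchor estimate adds at most
$$8\sqrt{88}\,\theta_h\sqrt{T/q_h}+4\theta_hT/q_h\le80\theta_h\sqrt{T/q_h}=\frac{\theta_K}{2K}$$
to the second quantity in (15). This completes the induction.

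Finally, $V_u^*-V_K\le2\theta_K\le\theta$ by (14), and $V_K\le V_{u_K}^{\pi_K}\le V_u^{\pi_K}$. ∎

### A.4 Proof of Proposition 6

For each $u\in\mathcal G$, run one phase from $u^-=0$ to $u^+=u$, with $V^-=W^-=B=0$. Use common samples and $R$ of order $\log(2|\mathcal X|A|\mathcal G|n/\delta)$. All estimates are accurate with probability at least $1-\delta$, and we may then take $D=1$.

Compare with $\pi^*$ from $x$. Put $E=\Sigma e$, $\bar u=V_u^*(x)$ and $\sigma^2=\operatorname{Var}_x^{\pi^*}(u(c_T))$. By (6) and (7),
$$0\le\bar u-W^+(x)\le E,\qquad\Sigma\omega\le2E.$$
Let $\varphi(y)=\Phi(0,y,\dots,y)$. Fewer than $2n$ windows depend on $y$, so $\varphi''(y)\le2/y\le4$ on $[1/2,1]$. Therefore
$$\mathbb E\Phi(v(X_T))=\mathbb E\varphi(u(c_T))\le\varphi(\bar u)+2\sigma^2.$$
Since $V^i(x)\le\bar u$, inequality (3) gives $\varphi(\bar u)-\Phi(v(x))\le2\ell^2E$. Thus (9) gives $\Sigma\Gamma\le2\sigma^2+6\ell^2E$, and (8) becomes
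$$E\le150\sqrt{\ell^3T(2\sigma^2+6\ell^2E)/n}+2\ell T/n.$$
Solving for $E$ and using $V^+\ge W^+$ proves the claim. ∎

## Appendix B. Proof Details for Section 5

### B.1 Proof of Proposition 7

By dynamic programming, every linear functional is maximised over $\mathcal M(s)$ by one of the finitely many deterministic Markov policies on $\mathcal X$. Since mixtures are allowed, $\mathcal M(s)$ is the convex hull of their laws.

The inclusion $\mathcal M(s)\subseteq\widehat{\mathcal K}(s)$ follows from the first inequality in (10). For $\nu\in\widehat{\mathcal K}(s)$, the minimax theorem and $\widehat V_u\le V_u^*$ give
$$\min_{\nu'\in\mathcal M(s)}\|\nu-\nu'\|_{\mathcal G}=\max_{u\in\operatorname{conv}\mathcal G}\bigl(\nu u-V_u^*(x_s)\bigr)\le\theta.$$

To realise $\nu$, run exponential weights on $\mathcal G$ for $M$ rounds. In round $j$, let $u_j\in\operatorname{conv}\mathcal G$ be the current weighted average. Simulate $\pi_{u_j}$ once from $x_s$, using $T$ fresh transitions, and call the final memory $\xi_j$. Assign to $g$ the gain $\nu g-g(\xi_j)\in[-1,1]$. The standard regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) is
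$$\max_{g\in\mathcal G}\sum_j\bigl(\nu g-g(\xi_j)\bigr)\le\sum_j\bigl(\nu u_j-u_j(\xi_j)\bigr)+\sqrt{2M\log|\mathcal G|}.$$

Let $\nu_j$ be the conditional law of $\xi_j$ given the past. Because (10) holds for all utilities at once, it applies to $u_j$. Hence
$$\nu_ju_j\ge\widehat V_{u_j}(x_s)\ge\nu u_j-\theta.$$
Apply Azuma's inequality to $u_j(\xi_j)-\nu_ju_j$, and to $g(\xi_j)-\nu_jg$ for each $g$. With probability at least $1-\delta$,
$$\Bigl\|\nu-\frac1M\sum_j\nu_j\Bigr\|_{\mathcal G}\le\theta+C\sqrt{\frac{\log(2|\mathcal G|/\delta)}M}.$$
Choose $M$ so that the last term is at most $\theta$. The uniform mixture of the policies $\pi_{u_j}$ has the required law. ∎

### B.2 Proof of Theorem 9

Take $\rho=\varepsilon/2$. By Lemma 1, it suffices to optimise the CVaR of $c_T$ to accuracy $\varepsilon/2$. For $b\in\mathcal C$, let
$$u_b(c)=1-\frac{(b-c)_+}{2H}\in[1/2,1].$$
By (1), the CVaR of $c_T$ under $\pi$ from $x_s$ equals
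$$\max_{b\in\mathcal C}\Bigl\{b-\frac{2H}\tau\bigl(1-V_{u_b}^\pi(x_s)\bigr)\Bigr\}.$$
Apply Proposition 6 to these utilities. Choose $b$ to maximise this expression with $\widehat V_{u_b}$ in place of $V_{u_b}^\pi$, and output $\pi_{u_b}$. By the certificate property, its CVaR is at least the estimated maximum.

Let $\pi^*$ maximise the CVaR of $c_T$, and let $b^*$ be its lower $\tau$-quantile. Then $\pi^*$ is optimal for $u_{b^*}$ from $x_s$. Moreover, $\mathbb P^{\pi^*}(c_T<b^*)\le\tau$, so $u_{b^*}(c_T)$ has variance at most $\tau$. The loss is therefore at most
$$\frac{CH}\tau\Bigl(\sqrt{\frac{\ell^3T\tau}n}+\frac{\ell^5T}n\Bigr).$$
Since $\varepsilon\le H$, this is at most $\varepsilon/2$ when $n\ge C\ell^5TH^2/(\tau\varepsilon^2)$. ∎

### B.3 Proof of Theorem 10

*The processes.* Put $m=S-2$, $q=\tau/(4H)$ and $\beta=2^{11}\varepsilon/H$. Choose $c_0$ small enough that $\beta\le1/2$. The initial state pays $1$ and moves uniformly to one of $m$ states. At state $j$, every action pays $1$ and either remains at $j$ or moves to an absorbing state with reward $0$. The absorption probability is $q(1-\beta)$ for one action $a_j$, and $q$ for the others. Draw the $a_j$ independently and uniformly.

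*The good actions cannot be identified.* Suppose the algorithm makes at most $N\le mA/(768q\beta^2)$ queries, of which $N_j$ concern state $j$. Once the internal randomness of its output policy is drawn, let $a_{j,t}$ be the action prescribed at the $t$-th step in state $j$, provided absorption has not occurred.

Compare $a_j=a$ with the alternative in which state $j$ has no good action. One query of $(j,a)$ has relative entropy at most $3q\beta^2$ from this alternative, and all other queries have the same law. Abort the algorithm before it exceeds $8N/m$ queries at $j$. The chain rule for relative entropy, Pinsker's inequality and averaging over $a$ give
$$\mathbb P\bigl(a_{j,t}=a_j,\ N_j\le8N/m\bigr)\le\frac1A+\sqrt{\frac{12q\beta^2N}{mA}}\le\frac58.$$
At most $m/8$ states have $N_j>8N/m$. Hence, averaged over $j$, the probability that $a_{j,t}\ne a_j$ is at least $1/4$ for every $t$.

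*Wrong actions reduce CVaR.* Let $F^*$ be the return CDF when the good action is always used. Every policy has $F^\pi\ge F^*$, so this policy is optimal by (1).

For each $k\ge1$, the return CDF is constant on an interval of length $\gamma^{k+1}$, where it equals the probability of absorption within $k$ steps at the chosen state. Fix the process and the output policy. Let $w_k$ be the mean number of wrong actions among $a_{j,1},\dots,a_{j,k}$, averaged over $j$ and the policy's randomness. Comparing the products of survival probabilities shows that, on this interval,
$$q\beta(1-q)^kw_k\le F^\pi-F^*\le q\beta k.$$
For $k\le2H$, we have $F^\pi\le kq\le\tau/2$ and $(1-q)^k\ge1/2$. By (1), the loss $L$ in CVaR satisfies
$$\frac{q\beta}{2\tau}\sum_{k\le2H}\gamma^{k+1}w_k\le L\le\frac{q\beta}\tau\sum_{k\ge1}k\gamma^{k+1}\le\frac{\beta H}4.$$

Now average over the process and the data, so that $\mathbb Ew_k\ge k/4$. Since $\gamma^{2H+1}\ge1/32$ and $\sum_{k\le2H}k\ge H^2$, we obtain $\mathbb EL\ge2^{-10}\beta H=2\varepsilon$. As $L\le2^9\varepsilon$, it follows that $\mathbb P(L>\varepsilon)\ge2^{-9}$. This holds for at least one fixed process. The permitted value of $N$ is at least a universal multiple of $SAH^3/(\tau\varepsilon^2)$.

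Finally, Hölder's inequality shows that the mean divided by $H^{1-1/p}$ is 1-Lipschitz for $d_p$. Apply the first statement with $\tau=1$ and accuracy $\varepsilon H^{1-1/p}$. ∎
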